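# Which Feedback Designs Can Be Realised Without a Model via High-Frequency Dither?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which closed loops designed with a model and the full state can be obtained as limits of model-free output feedback. The plants are control-affine, the measurements are exact, and the design depends continuously on the plant. We first consider smooth plants of a given dimension that satisfy the observability and accessibility rank conditions and whose input fields generate a distribution of constant rank. A design is realisable if and only if it is local, is independent of the state coordinates, and changes the drift only along that distribution. Necessity holds for arbitrary deterministic causal controllers, while one explicit dither waveform serves for every realisable design. We then consider accessible real-analytic plants of unknown dimension whose state space is properly embedded by finitely many Lie derivatives of the output. For these plants, feedback designs need not be local. Moreover, one sequence of controllers, depending only on a tracking specification, eventually meets that specification from the initial time on every such plant on which sampled state feedback can meet it robustly. Hard input and output constraints are allowed, and nothing is assumed about the relative degree, the control direction or the zero dynamics. The results for analytic plants are existence statements without rates.

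## 1 Introduction

Dither-based controllers are usually justified one at a time. An excitation is proposed, the loop is averaged, and the result is recognised as a feedback that would normally require a model. This procedure has produced gradient flows, stabilisers for unknown control directions and higher-order optimisation laws [2–5]. Wang, Tan and Pu [1] recently used it to track time-varying references, for plants of relative degree one whose internal states remain bounded under bounded outputs. They point to higher relative degrees, general objectives, input and output constraints, and unstable internal dynamics as further directions.

These directions are instances of one question: which model-based closed loops can a model-free controller reproduce? We treat a *design* as a rule that assigns a closed loop to each plant, depending continuously on the plant. It is *realisable* if one sequence of output-feedback controllers reproduces that closed loop, in the limit, on every plant in its domain.

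The main contribution is a necessary and sufficient condition for realisability. Theorem 1 concerns smooth plants of a fixed dimension that satisfy rank conditions. It shows that the realisable designs are exactly those that are local, coordinate-free, and act along Lie brackets of the input fields. It also gives a normal form for all of them. Theorem 2 removes locality for feedback designs on accessible analytic plants with a global observability property. For the same plants, Theorem 3 shows that any tracking specification that is robustly feasible with the model and the state can be met without either, with no learning transient.

The closest precedent is due to Miller [6], whose periodic probing controller recovers nearly optimal LQR performance on compact sets of linear plants. For static maps, dither estimates the derivatives needed by general optimisation algorithms [7]. For nonlinear plants, signal injection makes $L_gh$ available for feedback [8], and ultra-local models are used for plants of known relative degree [9, 10]. Sussmann and Liu [11] studied limits of oscillatory open-loop inputs. Prescribed transients without a model were obtained for minimum-phase linear plants in [12]. Safe learning reaches near-optimal constrained performance after an exploration phase, given state measurements and a known safe set [13]. We are not aware of an earlier characterisation of the realisable designs, or of a counterpart of Theorem 3.

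The proofs borrow from several sources. The determination of a minimal plant by its Lie derivatives comes from realisation theory [14–16], and inputs that distinguish all analytic systems are studied in [17]. The independence argument in Lemma 1 follows [18]. The reduction from germs to jets is standard for natural operators [19]. Probing and control are alternated, for known models, in [20]. Searching a countable list goes back in adaptive control to [21], and the comparison rule in Appendix B is modelled on [22].

**Notation.** Smooth means $C^\infty$, and analytic means real-analytic. The length of a word $w$ is $|w|$. Brackets satisfy $L_{[X,Y]}=L_XL_Y-L_YL_X$.

## 2 Problem Setting

A plant $P=(f,g,h)$ is a system

$$
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad y=h(x)\in\mathbb R^p, \tag{1}
$$

with smooth data on $\mathbb R^n$. The numbers $m$ and $p$ are fixed. The output may contain measured costs and constraint functions.

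Put $g_0=f$. For a word $w=i_1\cdots i_k$ over $\{0,\dots,m\}$, let $L_wh=L_{g_{i_1}}\cdots L_{g_{i_k}}h$. The Chen–Fliess series at $x$ and its truncations are

$$
c(P,x)=(L_wh(x))_w,\qquad \Phi_N^P(x)=(L_wh(x))_{|w|\le N}.
$$

Fix a metric $\operatorname{dist}$ for coefficientwise convergence of series. For a nonempty word $\beta=i_1\cdots i_k$ over $\{1,\dots,m\}$, let $g_\beta=[g_{i_1},[g_{i_2},\dots,g_{i_k}]\dots]$. The span of all the $g_\beta(x)$ is denoted by $\mathcal G_P(x)$.

A *pointed plant* is a pair $(P,x)$. Pointed plants converge if they have the same dimension, their base points converge, and their data converge with all derivatives on compact sets. A *local isomorphism* from $(P,x)$ to $(P',x')$ is a diffeomorphism $\varphi$ between neighbourhoods of $x$ and $x'=\varphi(x)$ that carries $f,g,h$ to $f',g',h'$.

**Assumption 1.** At $x$, the differentials of the components of the $L_wh$ span the cotangent space, and the Lie algebra generated by $g_0,\dots,g_m$ spans the tangent space. △

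These are the observability and accessibility rank conditions of [14].

Let $\mathcal D$ be a set of pointed plants such that each $X_P=\{x:(P,x)\in\mathcal D\}$ is open. A *design* on $\mathcal D$ specifies a nominal loop

$$
\dot x=F_P(x,v,r(t)),\qquad \dot v=G_P(x,v,r(t)),\qquad x\in X_P. \tag{2}
$$

The compensator state $v$ and the measured continuous reference $r$ take values in fixed Euclidean spaces. The maps $F$ and $G$ are jointly continuous in $(P,x,v,r)$. For each $P$ they are locally Lipschitz in $(x,v)$, locally uniformly in $r$. A *feedback design* has $F_P=f+g\alpha_P$ with $\alpha$ jointly continuous.

A design is *natural* if every local isomorphism between members of $\mathcal D$ satisfies

$$
F_{P'}(x',v,r)=D\varphi(x)F_P(x,v,r),\qquad G_{P'}(x',v,r)=G_P(x,v,r). \tag{3}
$$

Thus a natural design uses the model only near the current state, and gives the same result in all coordinates.

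The smooth and analytic cases use the following hypotheses, respectively.

**Assumption 2.** The members of $\mathcal D$ satisfy Assumption 1, and share the same $n$ and the same value of $\dim\mathcal G_P(x)$. Every pointed plant locally isomorphic to a member of $\mathcal D$ belongs to $\mathcal D$. △

**Assumption 3.** The plant is analytic and satisfies Assumption 1 at every point. For some $N$, the map $\Phi_N^P$ is a proper injective immersion. △

*Remark 1.* Properness means that bounds on the Lie derivatives in $\Phi_N^P$ bound the state. Neither $n$ nor $N$ has to be known in Assumption 3. It holds for every controllable and observable linear system, whatever its poles and zeros. Assumptions 1–3 exclude unobservable states, which [1] allows; Section 4.3 shows why.

**Control objective.** A *model-free controller* is a deterministic causal map from $y$, $r$ and $v(0)$ to a locally integrable input $u$ and a signal $\hat v$. We require only that closed-loop solutions with the same data agree wherever both are defined.

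A sequence of controllers $C_j$ *realises* a design if the following holds for every solution of (2) on a compact interval $[0,T]$. With the same plant, reference and initial data, the closed loop under $C_j$ exists on $[0,T]$ for large $j$, and $(x,\hat v)$ converges uniformly to that solution.

We also consider objectives for which no design is given. A *specification* consists of a bounded neighbourhood $U$ of $0\in\mathbb R^m$, a set $\mathcal R$ of references, and a set $\mathcal Y(r)$ of acceptable output signals for each $r\in\mathcal R$. For example, with $e=y-r$, one may require

$$
y(t)\in Y,\qquad |e(t)|\le e^{-\rho t}|e(0)|+\delta\qquad\text{for all }t\ge0.
$$

This is the objective of [1] with an output constraint added.

The benchmark is a sampled state feedback with memory,

$$
u(t)=\sigma_k\big(\xi(0),\xi(T_s),\dots,\xi(kT_s),r|_{[0,kT_s]}\big)\in U,\qquad kT_s\le t<(k+1)T_s. \tag{4}
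$$

A *$\mu$-perturbed motion* $\xi$ starts within $\mu$ of $x_0$, obeys (1) and (4) between sampling instants, and jumps by at most $\mu$ at each of them. The specification is *robustly feasible* for $(P,x_0)$ if there are $T_s,\mu>0$, a law (4) and a compact set with the following property. For every $r\in\mathcal R$, each $\mu$-perturbed motion remains in the compact set, and every signal uniformly within $\mu$ of $h(\xi)$ belongs to $\mathcal Y(r)$.

## 3 Main Results

### 3.1 Controller Design

Fix any amplitude $a>0$. When $U$ is given, take $a$ so small that $[-a,a]^m\subset U$. The dither is

$$
d_i(s)=\frac{a\sin2\pi s}{1+i+\cos2\pi s},\qquad i=1,\dots,m. \tag{5}
$$

Put $d_0=1$, and define iterated integrals by $S_\emptyset=1$ and $S_{wi}(s)=\int_0^sS_wd_i$. Lemma 1 shows that they are linearly independent on $[0,1]$. Inverting a Gram matrix therefore gives continuous functions $m_w$ such that

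$$
\int_0^1m_wS_{w'}\,ds=\begin{cases}1,&w'=w,\\0,&w'\ne w,\ |w'|\le|w|.\end{cases}
$$

A *probe* of length $\varepsilon$ at time $t$ applies $u_i(t+\varepsilon s)=d_i(s)$ for $0\le s\le1$. It returns the estimates

$$
\hat c_w=\varepsilon^{-|w|}\int_0^1m_w(s)\,y(t+\varepsilon s)\,ds. \tag{6}
$$

To move along brackets we use the commutator formula [19, §3.16]. For each $\beta$ and each sign, a fixed finite composition of flows of the fields $\pm g_1,\dots,\pm g_m$, each run for time $s$, maps $x$ to

$$
x\pm s^{|\beta|}g_\beta(x)+O(s^{|\beta|+1}), \tag{7}
$$

locally uniformly in $x$.

For $j\ge3$, let $\tau=1/j$, $\varepsilon=\tau^2$ and $t_k=k\tau$. The $j$th *dither controller* starts from $v_0=v(0)$ and performs the following cycle on $[t_k,t_{k+1})$.

1. Probe for time $\varepsilon$. Compute $\hat c_w$ for $|w|\le j$, and set the other coefficients of $\hat c$ to zero.
2. Apply a *rule* that maps $(\hat c,v_k,r(t_k))$ to a vector $\hat\gamma$ and to numbers $\hat\kappa_\beta$, of which finitely many are nonzero.
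3. For each $|\beta|\ge2$, take the composition (7) with $s=(\tau|\hat\kappa_\beta|)^{1/|\beta|}$ and the sign of $\hat\kappa_\beta$. Concatenate the corresponding inputs, and rescale time and amplitude so that they occupy time $\varepsilon$. Use $u=0$ if there are none.
4. Hold $u_i=\hat\kappa_i$ for the rest of the cycle.

The controller outputs $\hat v=v_k$ during the cycle and sets $v_{k+1}=v_k+\tau\hat\gamma$. Only the rule depends on the design.

A sequence of rules is *consistent* with a design if the following holds for each $P$, uniformly for $x=x(t_k)$ in a compact subset of $X_P$ and $(v,r)$ in a bounded set. For large $j$, the $\hat\kappa_\beta$ are bounded and vanish outside a fixed finite set of words, and

$$
f(x)+\sum_\beta\hat\kappa_\beta g_\beta(x)\to F_P(x,v,r),\qquad \hat\gamma\to G_P(x,v,r).
$$

### 3.2 Realisation and Tracking Guarantees

**Theorem 1 (smooth plants).** *For a design whose domain satisfies Assumption 2, the following are equivalent.*

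*(i) Some sequence of model-free controllers realises it.*

*(ii) It is natural, and $F_P(x,v,r)-f(x)\in\mathcal G_P(x)$ everywhere.*

*(iii) It has the form*

$$
F_P=f+\sum_\beta\kappa_\beta\big(c(P,x),v,r\big)\,g_\beta,\qquad G_P=\gamma\big(c(P,x),v,r\big). \tag{8}
$$

*Here $\gamma$ and the $\kappa_\beta$ are continuous in $(c,v,r)$ for $c\in c(\mathcal D)$, and each point of $c(\mathcal D)$ has a neighbourhood on which all but finitely many $\kappa_\beta$ vanish.*

*(iv) It is realised by the dither controllers with a consistent sequence of rules.*

*The implication (iii)⇒(iv) holds without Assumption 2.* □

**Proof:** See Appendix A.

*Remark 2.* For one input with $g\ne0$, the realisable designs are exactly the natural feedback designs. If $\mathcal G_P=\mathbb R^n$, every natural design is realisable. The design need not be written in terms of measurable quantities, because the implication (ii)⇒(iii) supplies such an expression.

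*Remark 3.* Lemma 2 shows that the closed loop is (2) with a uniformly small perturbation for as long as it remains in a compact set. Robust stability of (2) therefore gives semiglobal practical guarantees on $[0,\infty)$, as in Section 4.2.

**Theorem 2 (analytic plants).** *Let $\mathcal C$ be a class of plants, of arbitrary dimensions, that satisfy Assumption 3 and have $\operatorname{rank}g(x)=m$ everywhere. Suppose that $\mathcal C$ is closed under global analytic changes of coordinates. A feedback design on $\{(P,x):P\in\mathcal C,\ x\in\mathbb R^n\}$ is realisable if and only if (3) holds for all such changes of coordinates. In that case it is realised by dither controllers with consistent rules and $\hat\kappa_\beta=0$ for $|\beta|\ge2$.* □

**Proof:** See Appendix B.

The last result needs no design, and in particular no continuous dependence of a feedback on the plant.

**Theorem 3 (constrained tracking).** *For every specification there is a sequence of $U$-valued model-free controllers $C_j$, depending only on the specification, with the following property. Let $P$ satisfy Assumption 3, and let $K_0$ be a compact set of initial states from each of which the specification is robustly feasible. Then there is $j^*$ such that, for all $j\ge j^*$, $x(0)\in K_0$ and $r\in\mathcal R$, the closed-loop state is bounded on $[0,\infty)$ and $y\in\mathcal Y(r)$.* □

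**Proof:** See Appendix C.

*Remark 4.* As with the dither frequency in [1], the threshold $j^*$ depends on the plant. The controllers in Theorems 2 and 3 come from covering arguments, which give no bound on $j^*$ or on computational cost. All three theorems concern exact measurements. Noise of size $\nu$ contributes $O(\nu\varepsilon^{-|w|})$ to (6).

## 4 Illustrative Examples

### 4.1 Realisable and Unrealisable Designs

As the dither amplitude tends to zero, the averaged system of [1] becomes

$$
F=f+g\big(v-2\kappa(h-r)L_gh\big),\qquad G=-2\kappa(h-r)L_gh,
$$

where $\kappa>0$ is a constant gain. This is an instance of (8), so it is realisable without rank conditions.

Next, let $m=n$, let $g$ be invertible, and let one output be a cost $J$. On the domain where Assumption 1 holds, $F=-gg^\top\nabla J$ is natural and hence realisable, although it cancels an unknown drift. The Euclidean gradient flow $F=-\nabla J$ is not realisable, since it violates (3) under a rescaling of the state.

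Finally, let $m=p$ and consider the predictive feedback $\alpha_P=r-h(e^fx)$, where $e^f$ is the time-one map of a complete drift. It is continuous in the plant and independent of coordinates, so Theorem 2 applies to it. On smooth plants it is not realisable. Changing $h$ near $e^fx\ne x$ changes the feedback at $x$ without changing the plant near $x$, which violates the necessary condition (3).

### 4.2 Unstable Internal Dynamics

Consider the smooth plants

$$
\dot\eta=q(\eta)+y,\qquad \dot y=\ell(\eta,y)+b(\eta,y)u, \tag{9}
$$

with scalar $\eta$, $q'\ge q_0>0$, $b\ne0$ and $\partial\ell/\partial\eta\ne0$. The three functions and the sign of $b$ are unknown. The internal dynamics are unstable, so the hypotheses of [1] fail. As there, let the reference satisfy $|r|\le R$ and $|\dot r|\le D$.

For any planar plant with $g$ and $[g,f]$ independent, define a one-form $\theta$ by $\theta(g)=0$ and $\theta([g,f])=L_gh$. For $\lambda>0$, put

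$$
\zeta=\theta(f)-h,\qquad
\alpha=-\frac{L_f^2\zeta+2\lambda L_f\zeta+\lambda^2(\zeta+r)}{L_gL_f\zeta}.
$$

On the domain where these expressions are defined and Assumption 1 holds, this is a natural feedback design. Theorem 1 realises it.

For (9) we have $\theta=d\eta$, $\zeta=q(\eta)$ and $L_gL_f\zeta=q'b\ne0$. The pair $(\zeta,\dot\zeta)$ is a global coordinate system, and the nominal loop satisfies

$$
\ddot\zeta+2\lambda\dot\zeta+\lambda^2(\zeta+r)=0,\qquad e=\frac{\dot\zeta}{q'(\eta)}-(\zeta+r).
$$

The impulse response of $\lambda^2/(s+\lambda)^2$ is nonnegative, with unit mass and mean $2/\lambda$. Hence $|\dot\zeta|\le D$ and $|\zeta+r|\le2D/\lambda$, up to exponentially decaying terms.

A small perturbation of this stable linear system remains in a compact set, so Lemma 2 applies for all time. For each plant (9), each compact set of initial states and each $\delta>0$, all sufficiently large $j$ therefore give bounded states and

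$$
\limsup_{t\to\infty}|e(t)|\le\frac D{q_0}+\frac{2D}\lambda+\delta.
$$

Knowing the model would not remove the first term. For $q(\eta)=\eta$ and bounded $y$, boundedness of $\eta$ forces $\eta(t)=-\int_0^\infty e^{-s}y(t+s)\,ds$. A reference that vanishes until time $t$ may continue as either of $\pm\min(Ds,R)$. The discounted means of these continuations are $\pm D(1-e^{-R/D})$, while $\eta(t)$ is the same for both. Thus no causal controller keeping $\eta$ bounded can guarantee an error below $D(1-e^{-R/D})$ from time $t$ onwards. The model-free bound approaches this value when $\lambda$ and $R/D$ are large.

### 4.3 Role of the Hypotheses in Theorem 3

*Analyticity.* Let $\dot x=u$, $U=[-1,1]$, $x(0)=0$ and $y=(x,J(\pm x))$. Here $J$ is smooth, equals $1$ on $(-\infty,2]$, and equals $-1$ on $[2.2,2.8]$. Requiring $y_2(t)<0$ for $t\ge3$ is robustly feasible for either sign. Under any one controller, the two trajectories coincide until $|x|=2$. This takes at least two time units, after which the opposite target cannot be reached in time. So the controller fails on one of the plants.

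*Observability.* As in the vibrational example of [1], let the output drive a hidden state:

$$
\dot y=u,\qquad \dot\eta_\pm=(1\pm4\cos\pi y)\eta_\pm+1,\qquad y(0)=0,\quad\eta_\pm(0)=1.
$$

Both plants are analytic and accessible. Each is kept robustly bounded by holding $y$ near $1$ or near $0$, respectively. A model-free controller produces the same $y$ on both, so $\eta_+(t)\eta_-(t)\ge e^{2t}$. One of the two states is therefore unbounded.

## 5 Conclusion

Under the stated rank conditions, high-frequency dither realises every continuous design that any deterministic model-free controller can realise. For smooth plants, these are the natural designs that act along brackets of the input fields. For analytic plants satisfying Assumption 3, locality is unnecessary, and every robustly feasible constrained tracking specification can be met from the initial time. The frequency and the measurement precision needed for a given accuracy remain to be quantified.

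## Appendix A. Proof of Theorem 1

Three lemmas are needed. The first analyses the probe, the second analyses one cycle, and the third recovers the plant from its series.

### A.1 The Probe

**Lemma 1.** *The functions $S_w$ are linearly independent on $[0,1]$. There are constants $C_w$, independent of the plant, such that a probe started at $x$ gives*

$$
|\hat c_w-L_wh(x)|\le C_w\,\varepsilon\,H_{|w|+1},
$$

*where $H_\ell$ bounds the Lie derivatives $L_{w'}h$ with $|w'|=\ell$ along the probe.*

**Proof:** Let $z=e^{2\pi\sqrt{-1}s}$. The field $\mathbb C(z)$ contains all the $d_i$ and is closed under $d/ds$. We have

$$
d_0\,ds=\frac{dz}{2\pi\sqrt{-1}\,z},\qquad
d_i\,ds=-\frac a{2\pi}\,d\log\frac{z^2+2(1+i)z+1}{z}\quad(1\le i\le m).
$$

These quadratics have simple nonzero roots, and no two share a root. The differential of a rational function has no residues. Hence no nontrivial constant combination of $d_0,\dots,d_m$ is the derivative of an element of $\mathbb C(z)$.

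Order words first by length and then lexicographically. Suppose that there is a nontrivial finite relation $\sum b_wS_w=0$ with $b_w\in\mathbb C(z)$. Choose one whose largest word $w^*$ is as small as possible, and normalise $b_{w^*}=1$. The word $w^*$ is nonempty because $S_\emptyset=1$. Differentiation gives

$$
\sum_w\Big(b_w'+\sum_{i=0}^m b_{wi}d_i\Big)S_w=0.
$$

This relation involves only words smaller than $w^*$, so all its coefficients vanish. In particular, $b_w$ is constant whenever $|w|=|w^*|$. Let $w^\circ$ be $w^*$ without its last letter. Then $b_{w^\circ}'=-\sum_ib_{w^\circ i}d_i$ is a nontrivial constant combination of the $d_i$, a contradiction.

For the estimate, every smooth function $\psi$ satisfies

$$
\psi(x(t+\varepsilon s))=\psi(x)+\varepsilon\sum_{i=0}^m\int_0^sd_i(s')\,L_{g_i}\psi(x(t+\varepsilon s'))\,ds'.
$$

Starting with $h$ and iterating $\ell+1$ times yields

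$$
y(t+\varepsilon s)=\sum_{|w'|\le\ell}\varepsilon^{|w'|}S_{w'}(s)L_{w'}h(x)+O(\varepsilon^{\ell+1}H_{\ell+1}).
$$

Take $\ell=|w|$ and substitute into (6). ∎

Each coefficient uses a demodulator of its own order, independent of $j$. Consequently, for every smooth plant, $\operatorname{dist}(\hat c,c(P,x))\to0$ as $j\to\infty$, uniformly for $x$ in compact sets.

### A.2 One Cycle

**Lemma 2.** *Let the rules be consistent with a design. Fix $P$, a compact set $K\subset X_P$, a bounded set of values of $v$, and a bounded, uniformly equicontinuous family of references. Let $\bar z$ be the piecewise linear interpolant of the samples $(x(t_k),v_k)$. On every cycle that starts in these sets,*

$$
\dot{\bar z}=(F_P,G_P)(\bar z,r(t))+o(1),\qquad (x,\hat v)=\bar z+o(1), \tag{10}
$$

*uniformly as $j\to\infty$. In particular, the dither controllers realise the design.*

**Proof:** Let $\ell$ bound the lengths of the words in use. The probe moves the state by $O(\varepsilon)$.

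In step 3, $\int|u|\,dt=O(\tau^{1/\ell})$, so the state stays within $o(1)$ of $x(t_k)$. By Gronwall's inequality, deleting the drift during this step changes its end point by $O(\varepsilon)$. By (7), the net displacement in step 3 is therefore

$$
\tau\sum_{|\beta|\ge2}\hat\kappa_\beta g_\beta(x(t_k))+O(\tau^{1+1/\ell}).
$$

Step 4 adds $\tau(f+\sum_i\hat\kappa_ig_i)(x(t_k))+O(\tau^2)$. Consistency now gives

$$
(x(t_{k+1}),v_{k+1})=(x(t_k),v_k)+\tau(F_P,G_P)(x(t_k),v_k,r(t_k))+o(\tau).
$$

Uniform continuity on compact sets yields (10).

For the last assertion, take a compact neighbourhood of a nominal solution on $[0,T]$. Gronwall's inequality applied to (10) shows that the distance from that solution is $o(1)$ until the first exit from the neighbourhood. Hence no exit occurs for large $j$. ∎

### A.3 Recovering the Plant from Its Series

**Lemma 3.** *Let $(P_j,x_j)$ and $(P,x)$ have the same dimension, let $(P,x)$ satisfy Assumption 1, and suppose that $c(P_j,x_j)\to c(P,x)$. Then there are plants $\tilde P_j\to\tilde P$ such that $(\tilde P,0)$ is locally isomorphic to $(P,x)$, and $(\tilde P_j,0)$ is locally isomorphic to $(P_j,x_j)$ for large $j$.*

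**Proof:** Choose components $\psi_1,\dots,\psi_n$ of the $L_wh$ with independent differentials at $x$. Choose iterated brackets $Y_1,\dots,Y_n$ of $g_0,\dots,g_m$ that are independent at $x$. The matrix $A=(L_{Y_b}\psi_a(x))_{a,b}$ is invertible, and its entries are fixed linear combinations of series coefficients. The same words and brackets therefore give an invertible matrix for $(P_j,x_j)$ when $j$ is large.

For each of these plants, use the local chart

$$
E(s)=e^{s_nY_n}\circ\cdots\circ e^{s_1Y_1}(x)
$$

at its base point. The derivatives of $L_wh\circ E$ at $0$ are $L_{Y_1}^{k_1}\cdots L_{Y_n}^{k_n}L_wh(x)$. These are again fixed linear combinations of series coefficients. In this chart the data are

$$
\tilde h=h\circ E,\qquad \tilde g_i=[D(\psi\circ E)]^{-1}(L_{g_i}\psi)\circ E,\qquad i=0,\dots,m,
$$

and $D(\psi\circ E)(0)=A$. Thus every Taylor coefficient of the data is a polynomial in finitely many series coefficients, divided by a power of $\det A$. Let $\Delta_j$ be the difference between the data of $P_j$ and of $P$ in their charts. It follows that every Taylor coefficient of $\Delta_j$ at $0$ tends to zero.

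Extend the germ of $P$ in its chart to a plant $\tilde P$ on $\mathbb R^n$. Let $\chi$ be smooth, compactly supported and equal to one near $0$. If $T_{j,\ell}$ is the Taylor polynomial of $\Delta_j$ of degree $\ell$, then for small $\rho$ the function

$$
\chi(s)T_{j,\ell}(s)+\chi(s/\rho)\big(\Delta_j(s)-T_{j,\ell}(s)\big) \tag{11}
$$

is globally defined and has the germ $\Delta_j$ at $0$. Its second term has $C^\ell$ norm $O(\rho)$ for fixed $j$ and $\ell$. Choose $\ell=\ell_j\to\infty$ so slowly that the $C^{\ell_j}$ norm of the first term tends to zero. Then choose $\rho_j$ so that the second has $C^{\ell_j}$ norm at most $1/j$. Adding (11) to $\tilde P$ gives $\tilde P_j$. ∎

### A.4 The Equivalences

**(i)⇒(ii).** Let $\varphi$ be a local isomorphism from $(P,x)$ to $(P',x')$. Fix $v(0)$ and a constant reference. For small $T$, both nominal solutions exist on $[0,T]$, and that of $P$ stays in the domain of $\varphi$. So does the closed-loop solution under $C_j$ for large $j$.

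Its image under $\varphi$ is a trajectory of $P'$ with the same input and output. By uniqueness, this image is the closed-loop solution for $P'$, with the same $\hat v$. Let $j\to\infty$ and differentiate at $t=0$ to obtain (3). This argument does not use Assumption 2.

The distribution $\mathcal G_P$ is involutive and has constant rank on $X_P$. If its rank is $n$, there is nothing more to prove. Otherwise the Frobenius theorem gives a map $\eta$ near $x$ with $\ker D\eta=\mathcal G_P$. For every input,

$$
\eta(x(t))-\eta(x(0))=\int_0^tL_f\eta(x(s))\,ds
$$

while the state remains near $x$. This identity passes to uniform limits. Differentiating it at $t=0$ gives $D\eta(x)(F_P-f)=0$.

**(ii)⇒(iii).** Consider a continuous function of $(P,x,v,r)$ that is invariant under local isomorphisms. The pointed plants supplied by Lemma 3 belong to $\mathcal D$ by Assumption 2. Hence convergence of $(c(P,x),v,r)$ implies convergence of the function values. Applied to constant sequences, this shows that the function depends only on $(c(P,x),v,r)$. It is therefore a continuous function of these arguments. This gives $\gamma$.

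Let $M_\ell$ be the matrix with columns $g_\beta(x)$, $|\beta|\le\ell$, and let $\mathcal D_\ell$ be the set where these columns span $\mathcal G_P(x)$. Since $\dim\mathcal G_P$ is constant, the sets $\mathcal D_\ell$ are open in $\mathcal D$. They are invariant under local isomorphisms and cover $\mathcal D$. By Lemma 3, membership of $\mathcal D_\ell$ depends only on the series, and $c(\mathcal D_\ell)$ is open in $c(\mathcal D)$.

On $\mathcal D_\ell$, let $\kappa^\ell$ be the least-norm solution of $M_\ell\kappa=F_P-f$. It is continuous because $M_\ell$ has constant rank. It is invariant because, by (3), a local isomorphism multiplies both sides by the invertible matrix $D\varphi$. So $\kappa^\ell$ is a continuous function of $(c,v,r)$.

Take a locally finite partition of unity $(\pi_\ell)$ on the metric space $c(\mathcal D)$, subordinate to the sets $c(\mathcal D_\ell)$. Then $\kappa=\sum_\ell\pi_\ell\kappa^\ell$ satisfies (8).

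**(iii)⇒(iv).** Given $\hat c$, the $j$th rule selects $c'\in c(\mathcal D)$ with

$$
\operatorname{dist}(\hat c,c')\le\operatorname{dist}(\hat c,c(\mathcal D))+1/j,
$$

and returns $\kappa(c',v,r)$ and $\gamma(c',v,r)$. By Lemma 1, $\operatorname{dist}(c',c(P,x))\to0$ uniformly for $x$ in a compact set $K\subset X_P$. The set $c(P,K)$ is compact, so continuity and local finiteness give consistency. Lemma 2 applies.

The implication (iv)⇒(i) is immediate. ∎

## Appendix B. Proof of Theorem 2

A *copy* of a pointed plant is its image under a global analytic change of coordinates. The key step is that one short probe locates a copy of an analytic plant within any prescribed open cover, without prior bounds on the plant.

We use two standard facts [23, Chapters 8 and 2]. A smooth embedding of a closed $n$-ball into $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$. Every such diffeomorphism can be approximated, with any finite number of derivatives on a compact set, by analytic diffeomorphisms of $\mathbb R^n$.

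**Lemma 4.** *Let $\mathcal D$ be a set of pointed plants satisfying Assumption 3, and assign to each $z\in\mathcal D$ a neighbourhood $W_z$ in the space of smooth pointed plants. There are maps $\Lambda_j$ from series to $\mathcal D$ with the following property.*

*Let $K$ be compact with $\{P\}\times K\subset\mathcal D$. For all large $j$ and all $x\in K$, the estimate $\hat c$ from the $j$th probe at $x$ gives a point $z=\Lambda_j(\hat c)$ such that $W_z$ contains a copy of $(P,x)$. These points $z$ lie in a finite set depending only on $P$ and $K$.*

**Proof:** *Step 1: construction.* For $z=(P_0,x_0)$, let $N$ be as in Assumption 3. Consider neighbourhoods

$$
W_z(\delta)=\{(Q,q):\|Q-P_0\|_{C^\ell(B)}<\delta,\ |q-x_0|<\delta\},
$$

where $B$ is a closed ball about $x_0$ of radius at least two. Choose $B$, $\ell$ and $\delta<1$, depending on $z$, so that $W_z(3\delta)\subset W_z$. Require also that every $Q$ within $3\delta$ of $P_0$ in $C^\ell(B)$ satisfies the accessibility rank condition on $B$, and that $\Phi_N^Q$ is an injective immersion on $B$. Both conditions are open once $\ell$ is large.

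The space of pointed plants is second countable, so countably many of the sets $W_z(\delta)$ cover $\mathcal D$. For each of them and each integer $M\ge1$, take the subset whose data on $B$ extend holomorphically, with bound $M$, to the complex $1/M$-neighbourhood of $B$. List all these subsets as $E_1,E_2,\dots$

Given $\hat c$, find the first $E_i$ containing a *witness*, meaning a pointed plant whose own $j$th probe gives an estimate within $1/j$ of $\hat c$. Let $\Lambda_j(\hat c)$ be the point $z$ associated with $E_i$. If there is no witness, choose the value arbitrarily.

*Step 2: passage to a limit.* Since $P$ is analytic and $K$ is compact, finitely many $E_i$ cover $\{P\}\times K$. The true plant is its own witness. Hence the selected index is bounded for large $j$, which proves the last assertion.

Suppose that the main assertion fails. Along a subsequence there are then points $x_j\to x\in K$ for which one fixed $E_i$ is selected, although no copy of $(P,x_j)$ lies in the associated $W_z$. Let $(Q_j,q_j)\in E_i$ be witnesses.

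By Montel's theorem, a further subsequence converges with all derivatives on $B$ to a pair $(Q,q)$, where $Q$ is analytic near $B$. It satisfies $\|Q-P_0\|_{C^\ell(B)}\le\delta$ and $|q-x_0|\le\delta$. Cauchy's estimates make Lemma 1 uniform over $E_i$. Therefore

$$
c(Q,q)=c(P,x).
$$

*Step 3: embedding $Q$ into $P$.* Choose an open ball $V\supset B$ on which $Q$ is analytic and accessible, and on which $\Phi_N^Q$ is an injective immersion. Increase $N$ so that $\Phi_N^P$ is a proper injective immersion.

By Chow's theorem, each $\xi\in V$ is joined to $q$ within $V$ by finitely many forward or backward arcs of $g_0^Q,\dots,g_m^Q$. Follow the corresponding arcs of $P$ from $x$. If the two series agree at the start of an arc, then each $L_wh$ has the same Taylor series in time along the two arcs. By analyticity, the series agree for as long as both arcs exist. Properness of $\Phi_N^P$ prevents the arc of $P$ from escaping. Induction over the arcs gives a point $\iota(\xi)$ with

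$$
c(P,\iota(\xi))=c(Q,\xi).
$$

Thus $\iota=(\Phi_N^P)^{-1}\circ\Phi_N^Q$ is an analytic injective immersion, with $\iota(q)=x$ and $h^P\circ\iota=h^Q$. Equality of the coefficients up to order $N+1$ gives

$$
D\Phi_N^P\,D\iota\,g_i^Q=D\Phi_N^P\,(g_i^P\circ\iota),\qquad i=0,\dots,m.
$$

So $\iota$ carries the vector fields of $Q$, and hence their brackets, to those of $P$. Accessibility of $P$ then makes $D\iota$ surjective. The two dimensions are equal.

*Step 4: conclusion.* Extend $\iota|_B$ to a diffeomorphism of $\mathbb R^n$. The pull-back of $(P,x)$ by this diffeomorphism agrees with $(Q,q)$ on $B$. A sufficiently close analytic diffeomorphism therefore pulls $(P,x)$ back into $W_z(2\delta)$. For large $j$, it pulls $(P,x_j)$ back into $W_z(3\delta)\subset W_z$. This is a contradiction. ∎

**Proof of Theorem 2:** Necessity was shown in Appendix A.4. For sufficiency, (3) and the rank condition on $g$ imply that

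$$
\Gamma(P,x)=(\alpha_P,G_P)(x,\cdot,\cdot)
$$

takes the same value on all copies of $(P,x)$. Regard $\Gamma$ as a continuous map into the space of continuous functions of $(v,r)$, with a metric $\varrho$ for locally uniform convergence.

For each integer $i\ge1$, apply Lemma 4 with neighbourhoods $W_z$ such that $\varrho(\Gamma,\Gamma(z))<1/i$ on $W_z\cap\mathcal D$. Let $\hat\Gamma_{i,j}$ be the value of $\Gamma$ at the selected point. For fixed $i$, $P$ and compact $K$, and all large $j$,

$$
\varrho\big(\hat\Gamma_{i,j},\Gamma(P,x)\big)<1/i\qquad\text{for all }x\in K. \tag{12}
$$

The $j$th rule takes the largest $i\le j$ such that

$$
\varrho(\hat\Gamma_{i',j},\hat\Gamma_{i'',j})\le1/i'+1/i''\qquad\text{for all }i',i''\le i.
$$

It returns $(\hat\kappa_1,\dots,\hat\kappa_m,\hat\gamma)=\hat\Gamma_{i,j}(v,r)$, with all other coefficients zero.

Fix $i_0$. For large $j$, (12) holds for all indices up to $i_0$, so the selected index is at least $i_0$. The selected function is then within $2/i_0$ of $\hat\Gamma_{i_0,j}$, and hence within $3/i_0$ of $\Gamma(P,x)$, uniformly on $K$. Since $i_0$ is arbitrary, the rules are consistent. Lemma 2 completes the proof. ∎

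## Appendix C. Proof of Theorem 3

Let $\mathcal D$ consist of the pointed plants that satisfy Assumption 3 and for which the specification is robustly feasible. We may assume that it is nonempty. We first construct an output feedback that works near each of its members, and then select among these feedbacks by Lemma 4.

### C.1 A Controller for a Neighbourhood of One Plant

Fix $z=(P_0,x_0)\in\mathcal D$, with feasibility data $T_s$, $\mu$, $(\sigma_k)$ and compact set $K$. Let $B$ be a closed ball containing the unit neighbourhood of $K$, and let $N$ be as in Assumption 3.

For $0<\varepsilon<T_s/2$, define a controller on each sampling interval as follows. It applies $u=0$ until $kT_s+\varepsilon$ and probes until $kT_s+2\varepsilon$. It then chooses

$$
\xi_k\in\operatorname*{arg\,min}_{\xi\in B}\big|\Phi_N^{P_0}(\xi)-(\hat c_w)_{|w|\le N}\big|
$$

and applies $\sigma_k(\xi_0,\dots,\xi_k,r|_{[0,kT_s]})$ for the rest of the interval. On the initial interval $[0,\varepsilon]$ we allow any $U$-valued input in place of zero.

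Apply this controller to $(Q,q)$, where $\|Q-P_0\|_{C^{N+1}(B)}<\delta$ and $|q-x_0|<\delta$. In this subsection, $o(1)$ denotes a bound that tends to zero with $(\delta,\varepsilon)$, uniformly in $Q$, $q$, $k$ and $r$.

Suppose that $x(kT_s)$ is within $1/2$ of $K$. By Lemma 1, the estimate equals $\Phi_N^{P_0}(x(kT_s))+o(1)$. Since $\Phi_N^{P_0}$ is injective on the compact set $B$,

$$
\xi_k=x(kT_s)+o(1). \tag{13}
$$

This bound does not depend on earlier estimation errors.

We claim that, for small $\delta$ and $\varepsilon$ and every $k$, the state $x(kT_s)$ is within $1/2$ of $K$ and $\xi_0,\dots,\xi_k$ are the samples of a $\mu$-perturbed motion of $P_0$. For $k=0$ this follows from $x_0\in K$ and (13).

Assume the claim for $k$. Robust feasibility keeps the next arc of $P_0$, starting at $\xi_k$, inside $K$. The input along this arc differs from the applied input only during a time $2\varepsilon$, and both lie in the bounded set $U$. By (13) and Gronwall's inequality, the true state follows the arc to within $o(1)$ until $(k+1)T_s$. Hence (13) applies at $k+1$, and $\xi_{k+1}$ differs from the end of the arc by $o(1)\le\mu$. This proves the claim.

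The same estimates show that $y$ is uniformly within $o(1)\le\mu$ of the output of the perturbed motion. Thus $y\in\mathcal Y(r)$ and $x(t)\in B$ for all $t\ge0$. Fix such values $\delta_z$ and $\varepsilon_z$. Denote the controller by $C_z$ and the corresponding neighbourhood of $z$ by $W_z$.

### C.2 Selection

Apply Lemma 4 to the neighbourhoods $W_z$. The controller $C_j$ probes on $[0,j^{-2}]$ and computes $z=\Lambda_j(\hat c)$. If $j^{-2}\le\varepsilon_z$, it continues with $C_z$ on the original time axis. Otherwise it applies zero. All its inputs lie in $U$.

Let $P$ and $K_0$ be as in the theorem. For large $j$, the selected points lie in a finite set, so $j^{-2}\le\varepsilon_z$ for all of them. The first probe then falls within the interval on which $C_z$ allows an arbitrary input.

By Lemma 4, $W_z$ contains a copy of $(P,x(0))$, and $C_z$ meets the specification on that copy with bounded state. A global change of coordinates preserves the input, the output and boundedness of the state. Hence $C_j$ meets the specification on $P$, for every $x(0)\in K_0$ and every $r\in\mathcal R$. ∎
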